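# ADAPTIVE NONPARAMETRIC INSTRUMENTAL VARIABLES ESTIMATION WITH EXOGENOUS COVARIATES: THE COST OF CHOOSING SEVERAL REGULARIZATION PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonparametric instrumental variables model with an exogenous covariate needs at least two regularization parameters, and the smoothness classes to which an estimator must adapt are not nested. This paper determines what adaptation then costs. It assumes bounded densities, errors with exponential tails, and a finite list of uniformly bounded ellipsoids, one of which contains the structural function. Risk is the $1-1/n$ quantile of the $L_2$ error. Suppose that the first stage can be reproduced with a number of instruments that is small relative to the inverse of the squared risk. Then the risks that can be attained simultaneously on the ellipsoids are characterized up to a constant factor, with no link, diagonality, or stability condition on the operator. Given only a ranking of the ellipsoids and bounds on the constants, a feasible estimator attains them. Knowledge of the operator would not help. Adaptation to nested classes costs a constant factor. With two smoothness indices, the minimax rate is attained without a logarithmic factor under link and stability conditions. Without a link condition, the cost can be a power of $n$. For every $\eta>0$, there are an identified, stable, mildly ill-posed design and two anisotropic Sobolev balls such that each ball admits the rate $n^{-1/8}$ but no estimator has the rate $n^{-\eta}$ on both.

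Key words: Ill-posed inverse problem, unknown operator, anisotropic smoothness, minimax adaptation

JEL Classification: C13, C14, C26

## 1. INTRODUCTION

This paper concerns data-based regularization in the model

$$Y=g(X,Z)+U;\qquad E(U\mid W,Z)=0. \tag{1.1}$$

The variable $X$ is endogenous, $Z$ is an exogenous covariate, and $W$ is an instrument. Each may be a vector, and $Z$ may be absent. We observe $n$ independent copies of $(Y,X,Z,W)$. The distribution of $(X,Z,W)$, called the design, is unknown.

For the model without $Z$, Horowitz (2014) gave a rule for choosing the length of a series estimator. Its asymptotic integrated mean-square error is within a factor of order $\log n$ of that of the best length. The result requires the operator that identifies $g$ to be nearly diagonal in the chosen basis (his Assumption 5(iv)). He left model (1.1) open, noting that it requires choosing two or more parameters.

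Other adaptive methods also tie the operator to a basis or to $g$. Loubes and Marteau (2009) and Johannes and Schwarz (2010) take its singular functions as known. Chen, Christensen, and Kankanala (2025) select one sieve dimension and attain minimax sup-norm rates. They use stability conditions of the kind in Blundell, Chen, and Kristensen (2007) and Chen and Christensen (2018). Tan and Syrgkanis (2026) select one penalty parameter under a source condition. Rates for model (1.1) have been obtained by Hall and Horowitz (2005) and Shen et al. (2025) under restrictions on the spectrum of the operator or on its action on Fourier frequencies. Such restrictions are hard to justify when the first stage changes with $Z$.

This paper asks which rates can be attained adaptively in a given design, whatever its structure. It gives three answers, all under the boundedness and tail conditions of Section 3.2.

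First, there is an estimator with a finite-sample oracle inequality in every design (Theorem 3.1). For nested smoothness classes, it matches the worst-case error bound of every linear instrumental variables estimator that satisfies a customary rate restriction, even one tuned with knowledge of the design and the class.

Second, the attainable risks are determined by explicit quantities that involve only pairs of classes (Theorems 3.2 and 3.3). The lower bound holds in every design and for estimators that know the design. The upper bound matches it up to a constant if the first stage does not require too many instruments (Assumption 5).

Third, two parameters differ fundamentally from one. Under link and stability conditions, both can be chosen at no cost in rate (Theorem 4.1). Without the link condition, every estimator can lose a power of $n$ (Theorem 4.2). This happens when $Z$ predicts $X$ better than $W$ does. Fast estimation is then possible if $g$ is known to be smooth in $x$ or known to be smooth in $z$, but only the instrument can reveal which is the case.

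Section 2 defines the quantities that govern the risk and reviews the statistics literature. Section 3 gives the method and the general results. Section 4 treats two smoothness indices, and Section 5 concludes. The appendix contains the proofs.

## 2. BACKGROUND

### 2.1 The Estimation Problem

Put $V=(X,Z)$ and $S=(W,Z)$, and let each take values in a unit cube. Norms and inner products of functions are those of $L_2$ with Lebesgue measure. For operators, $\|\cdot\|$ is the operator norm. Define $A$ by

$$\langle Ah,q\rangle=E[h(V)q(S)].$$

Then $\langle Ag,q\rangle=E[Yq(S)]$ for every $q$. When $Z$ is present, $A$ is not compact.

Beliefs about smoothness are described by classes $\{\mathcal G_\lambda:\lambda\in\Lambda\}$. For example, $\lambda$ may list the numbers of derivatives of $g$ in $x$ and in $z$. For a fixed design, the risk of an estimator $\tilde g$ on $\mathcal G_\lambda$ is

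$$R_\lambda(\tilde g)=\min\{\rho:\ \sup P(\|\tilde g-g\|>\rho)\le 1/n\}.$$

The supremum is over $g\in\mathcal G_\lambda$ and the error distributions allowed by Assumption 2. For bounded estimators and classes, the mean-square error is at most $R_\lambda^2+O(1/n)$. The goal is to describe the attainable vectors $(R_\lambda:\lambda\in\Lambda)$.

Let $\mathcal B$ be a list of finite-dimensional spaces of functions of $S$. For $B\in\mathcal B$ with orthonormal basis $\{q_k\}$, let $A_Bh$ be the projection of $Ah$ onto $B$, and put

$$K_B=\Big\|\sum_kq_k^2\Big\|_\infty .$$

Then $\dim B\le K_B$. The two have the same order for tensor products of trigonometric functions or of splines with equally spaced knots. Throughout,

$$\delta=(n^{-1}\log n)^{1/2}.$$

### 2.2 Regularization by a Weight Matrix

We use a weight matrix for the moment conditions as the regularization parameter. A weight is a positive semidefinite operator $\Theta$ of finite rank. Write $\|y\|_\Theta^2=\langle y,\Theta y\rangle$. For a set of functions $\mathcal D$ and a linear map $F$, define

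$$\Delta(\mathcal D,F,\Theta)=\sup_{h\in\mathcal D}\left(\|h\|^2-\|Fh\|_\Theta^2\right)$$

and

$$T_\lambda(F,\Theta)=\Delta(\mathcal G_\lambda,F,\Theta)+n^{-1}\operatorname{tr}\Theta+\delta^2\|\Theta\|. \tag{2.1}$$

The first term in (2.1) measures how much of a function the weighted moments can fail to detect. The other two measure sampling error.

Let $\kappa>0$ be the constant specified in Section 3.1. Define

$$r_\lambda^2=\min\{T_\lambda(A_B,\Theta):\ B\in\mathcal B,\ \Theta\text{ a weight on }B,\ \delta^2K_B\|\Theta\|\le\kappa\} \tag{2.2}$$

and

$$\omega_{\lambda\mu}^2=\min\{\Delta(\mathcal G_\lambda+\mathcal G_\mu,A_B,\nu I)+\delta^2\nu:\ B\in\mathcal B,\ \nu\ge0,\ \delta^2K_B\nu\le\kappa\}. \tag{2.3}$$

The first measures the difficulty of estimation within a class. The second measures the difficulty of telling two classes apart. It has no trace term because one moment suffices for that purpose.

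Their counterparts with unrestricted instruments are

$$\varepsilon_\lambda^2=\inf_\Theta T_\lambda(A,\Theta),\qquad \Omega_{\lambda\mu}=\sup\{\|d\|:\ d\in\mathcal G_\lambda+\mathcal G_\mu,\ \|Ad\|\le\delta\},$$

where the infimum is over all weights on $L_2$. Put

$$\varepsilon_{\lambda\mu}=\max(\varepsilon_\lambda,\varepsilon_\mu,\Omega_{\lambda\mu}).$$

The classes are convex and symmetric, so $\mathcal G_\lambda+\mathcal G_\lambda=2\mathcal G_\lambda$. The inequality $\|y\|_\Theta^2\le\|\Theta\|\|y\|^2$ then gives

$$\Omega_{\lambda\lambda}\le2\varepsilon_\lambda,\qquad \omega_{\lambda\lambda}\le2r_\lambda. \tag{2.4}$$

To interpret $r_\lambda$, consider an estimator that applies a linear map $L$ to the sample moments of $Y$ with the instruments in $B$. Series, Tikhonov, and spectral cut-off estimators with a known operator have this form, however many tuning parameters they use. If $2\delta^2K_B\|L\|^2\le\kappa$, the choice $\Theta=2L^*L$ gives

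$$r_\lambda^2\le2\left[\sup_{h\in\mathcal G_\lambda}\|h-LA_Bh\|^2+\frac{\operatorname{tr}(L^*L)+\|L\|^2\log n}{n}\right]. \tag{2.5}$$

The first term is the maximal squared bias, and $\operatorname{tr}(L^*L)/n$ bounds the order of the variance. The logarithm multiplies only the largest eigenvalue of $L^*L$. The restriction on $L$ is of the same kind as Assumption 6(i) of Horowitz (2014).

### 2.3 Related Mathematics and Statistics Literature

The closest work assumes that the operator is known. Juditsky and Nemirovski (2018, 2020) design estimators by semidefinite programming and use duality to show that they are minimax up to logarithmic factors. Pathak, Wainwright, and Xiao (2024) characterize the minimax risk on one ellipsoid up to a constant. Criterion (2.1) and the duality step in the proof of Theorem 3.2 follow these ideas.

Juditsky and Nemirovski (2022) adapt to unions of convex sets by testing between localized sets. Step 3 of Section 3.1 is a version of their construction. The quantity $\Omega_{\lambda\mu}$ is the $L_2$ analog of the between-class modulus of Cai and Low (2005). For direct observations, adaptation to anisotropic smoothness was treated by Kerkyacharian, Lepski, and Picard (2001).

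In (1.1), the operator must be estimated from the same population of observations, and its error is correlated with $U$. The new elements here are a method for which this error costs only a constant factor, the resulting description of all attainable risks, and the effect of a covariate that is found in Section 4.

## 3. MAIN RESULTS

### 3.1 Description of the Method

Let $c_1$ and $c_2$ be the constants of Lemmas 1 and 2. They depend only on the bound $C_0$ in the assumptions, which is taken to be known. Put

$$\kappa=(64c_1)^{-1},\qquad c_3=4+16c_1,\qquad c_4=2(c_3+4c_2)^{1/2}.$$

Form three disjoint subsamples of size $m=\lfloor n/3\rfloor$. Let $\chi_B(S)=\sum_kq_k(S)q_k\in B$. With sums over subsample $j$, define

$$\hat A_B^{(j)}h=m^{-1}\sum_ih(V_i)\chi_B(S_i),\qquad \hat u_B^{(j)}(h)=m^{-1}\sum_i[Y_i-h(V_i)]\chi_B(S_i).$$

**Step 1.** For each $\lambda$, minimize $T_\lambda(\hat A_B^{(1)},\Theta)$ over $B\in\mathcal B$ and weights on $B$ with $\delta^2K_B\|\Theta\|\le4\kappa$. Denote the minimum by $\hat r_\lambda^2$ and a minimizer by $(\hat B_\lambda,\hat\Theta_\lambda)$.

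**Step 2.** Let $\bar g_\lambda$ minimize $\|\hat u^{(2)}_{\hat B_\lambda}(h)\|_{\hat\Theta_\lambda}$ over $h\in\mathcal G_\lambda$. Define

$$\mathcal C_\lambda=\{h\in\mathcal G_\lambda:\ \|h-\bar g_\lambda\|\le c_4\hat r_\lambda\}.$$

**Step 3.** For each $(\lambda,\mu,B)$, let $q_{\lambda\mu B}$ be the element of smallest norm in $\hat A_B^{(1)}(\mathcal C_\lambda-\mathcal C_\mu)$. This is the single instrument that best separates the two sets. Call $h$ acceptable if

$$|\langle q_{\lambda\mu B},\hat u_B^{(3)}(h)\rangle|\le(2c_2)^{1/2}\delta\|q_{\lambda\mu B}\|\quad\text{for all }(\lambda,\mu,B). \tag{3.1}$$

Class $\lambda$ survives if $\mathcal C_\lambda$ contains an acceptable function. Let $\hat g_\lambda$ be such a function.

The estimator $\hat g$ is $\hat g_\lambda$ for the first survivor in a ranking of $\Lambda$. It is zero if no class survives. The ranking may be fixed in advance. The *default ranking* is by increasing $\hat r_\lambda$.

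For fixed indices, each problem above is convex. All choices are understood to be measurable.

### 3.2 Formal Results

Let $C_0\ge1$ and $n\ge100$.

**Assumption 1:** The densities of $V$ and $S$ satisfy $f_V\le C_0$ and $C_0^{-1}\le f_S\le C_0$.

**Assumption 2:** $E(U\mid S)=0$ and $E[\exp\{|U|/(8C_0)\}\mid S]\le2$.

**Assumption 3:** $\Lambda$ has at most $n$ elements. Each class is a nonzero ellipsoid $\mathcal G_\lambda=\{G_\lambda\theta:\theta\in\ell_2,\|\theta\|\le1\}$, where $(G_\lambda\theta)(v)=\langle\phi_\lambda(v),\theta\rangle$, $\phi_\lambda$ is measurable, and $\sup_v\|\phi_\lambda(v)\|\le C_0$.

**Assumption 4:** $\mathcal B$ is nonempty and has at most $n$ elements. Each satisfies $K_B\le n/(\log n)^3$.

Assumption 3 covers isotropic, anisotropic, and additive Sobolev balls that are bounded in the sup norm. It also covers the unit ball of any reproducing kernel Hilbert space that is separable and has a bounded kernel. These assumptions do not restrict the spectrum of $A$ or require $A$ to be one-to-one. In this section, $c$ and $C$ are positive constants that depend only on $C_0$.

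**Theorem 3.1:** Let Assumptions 1-4 hold, and let $g$ belong to at least one class. The following hold with probability at least $1-1/n$.

(i) $c\varepsilon_\lambda\le\hat r_\lambda\le Cr_\lambda$ for every $\lambda$.

(ii) If $g\in\mathcal G_\lambda$, then $\lambda$ survives, and every surviving $\mu$ satisfies

$$\|\hat g_\mu-g\|\le C(\hat r_\lambda+\hat r_\mu+\omega_{\lambda\mu}).$$

In particular, if the classes are nested and ranked from smallest to largest, then $R_\lambda(\hat g)\le Cr_\lambda$ for every $\lambda$. ■

Together with (2.5), the last statement is a finite-sample, worst-case counterpart of the oracle inequality of Horowitz (2014). It needs no diagonality condition.

**Theorem 3.2:** Let Assumptions 1-3 hold. Every estimator $\tilde g$, including one that uses knowledge of the design, satisfies

$$\max\{R_\lambda(\tilde g),R_\mu(\tilde g)\}\ge c\,\varepsilon_{\lambda\mu}\quad\text{for all }\lambda,\mu.$$

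Its maximal mean-square error on $\mathcal G_\lambda\cup\mathcal G_\mu$ is at least $c\,\varepsilon_{\lambda\mu}^2/\log n$. ■

The two bounds agree if the instruments reproduce the first stage economically. Put $c_*=\kappa/(16C_0^2)$.

**Assumption 5:** For each pair $(\lambda,\mu)$, including $\lambda=\mu$, there are a space $B\in\mathcal B$ with $K_B\le c_*/\varepsilon_{\lambda\mu}^2$ and a linear map $Q$ that takes $\mathcal G_\lambda+\mathcal G_\mu$ into itself, such that on this set

$$\|d-Qd\|\le C_0\varepsilon_{\lambda\mu},\qquad \|AQd\|\le C_0(\|A_Bd\|+\delta).$$

Define

$$\Gamma=\max_{\lambda,\mu}\frac{\varepsilon_{\lambda\mu}}{\max(\varepsilon_\lambda,\varepsilon_\mu)}.$$

The next theorem is the central result of the paper.

**Theorem 3.3:** Let Assumptions 1-5 hold.

(i) Let the numbers $\rho_\lambda$ satisfy

$$\max(\rho_\lambda,\rho_\mu)\ge\varepsilon_{\lambda\mu}\quad\text{for all }\lambda,\mu. \tag{3.2}$$

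If the classes are ranked by increasing $\rho_\lambda$, then $R_\lambda(\hat g)\le C\rho_\lambda$ for all $\lambda$. Consequently, for every estimator $\tilde g$ there is a ranking under which $R_\lambda(\hat g)\le CR_\lambda(\tilde g)$ for all $\lambda$.

(ii) The minimax risk on $\mathcal G_\lambda$ lies between $c\varepsilon_\lambda$ and $C\varepsilon_\lambda$.

(iii) With the default ranking, $R_\lambda(\hat g)\le C\Gamma\varepsilon_\lambda$ for all $\lambda$. Every estimator has $R_\lambda(\tilde g)\ge c\Gamma\varepsilon_\lambda$ for some $\lambda$. If the classes are nested, then $\Gamma\le2$. ■

Thus, up to constants, (3.2) is necessary and sufficient for a vector of risks to be attainable. The number $\Gamma$ is the cost of adaptation in the given design, and the default estimator attains it without knowing the design.

### 3.3 Verifying Assumption 5

With $Q=I$, Assumption 5 holds if $c_*/\varepsilon_{\lambda\mu}^2$ instruments approximate the reduced forms $Ad$ to within $\delta$. Other choices of $Q$ allow negligible components of $d$ to be ignored. In a model with one regressor, $\varepsilon_\lambda^{-2}$ is roughly the concentration parameter divided by $\log n$. The assumption is therefore an analog of the requirement that the number of instruments be small relative to the concentration parameter (Chao and Swanson 2005).

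The following sufficient condition uses only one-sided bounds on $A$, which need not be sharp.

**Proposition 1:** Let Assumptions 1, 3, and 4 hold. Let $C_1$, $\beta>0$, and $\gamma\in(0,1]$ be fixed, with $4\beta^2\gamma\ge2\beta+1$. Suppose that on every set $\mathcal G_\lambda+\mathcal G_\mu$:

(a) $\|d\|\le C_1\|Ad\|^\gamma$.

(b) For each $k\in[1,n^{2/3}]$, some $B\in\mathcal B$ has $K_B\le C_1k$ and $\sup_d\|Ad-A_Bd\|\le C_1k^{-\beta}$.

Then Assumption 5 holds with $Q=I$ for all sufficiently large $n$. ■

The restriction on the exponents holds whenever $\beta\gamma\ge1$.

## 4. TWO SMOOTHNESS INDICES

In this section $X$, $Z$, and $W$ are scalars, $\psi_0=1$, and $\psi_j(x)=\sqrt2\cos(\pi jx)$. The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. For $1/s+1/t<2$, the ball

$$\mathcal G(s,t)=\Big\{\sum_{j,l\ge0}h_{jl}\psi_j(x)\psi_l(z):\ \sum_{j,l}(1+j^{2s}+l^{2t})h_{jl}^2\le1\Big\}$$

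satisfies Assumption 3 for a suitable $C_0$. Let $\Pi_{JL}$ be the projection onto the terms with $j\le J$ and $l\le L$.

### 4.1 Designs in Which Adaptation Is Free

Let $\tau_j=(1+j)^a$ or $\tau_j=e^{aj}$, where $a>0$. Suppose that for all powers of two $J$ and $L$ there is a space $B=B_{JL}$ with $K_B\le C_0JL$ and

$$\|h\|\le C_0\left(\tau_J\|A_Bh\|+\|h-\Pi_{JL}h\|\right)\quad\text{for all }h. \tag{4.1}$$

This is a stability condition. It holds if the population series estimator is a uniformly bounded projection whose measure of ill-posedness is $O(\tau_J)$. The link condition is

$$\|Ah\|^2\le C_0\sum_{j,l}\tau_j^{-2}h_{jl}^2\quad\text{for all }h. \tag{4.2}$$

**Theorem 4.1:** Let Assumptions 1 and 2, (4.1), and (4.2) hold. Fix a compact set of positive pairs $(s,t)$ with $1/s+1/t<2$. Let $\Lambda$ consist of these pairs rounded down to multiples of $1/\log n$. Let $\mathcal B$ consist of the spaces $B_{JL}$ with $C_0JL\le n/(\log n)^3$. Define

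$$\rho(s,t)=n^{-1/[2+(2a+1)/s+1/t]}\ \text{ if }\tau_j=(1+j)^a,\qquad \rho(s,t)=(\log n)^{-s}\ \text{ if }\tau_j=e^{aj}.$$

With the default ranking, uniformly over the compact set,

$$\sup_{g\in\mathcal G(s,t)}E\|\hat g-g\|^2\lesssim\rho(s,t)^2.$$

No estimator has a faster rate on $\mathcal G(s,t)$. ■

The estimator does not use $s$, $t$, $a$, or the type of ill-posedness.

### 4.2 Designs in Which Adaptation Costs a Power of n

Let $(W,Z)$ be uniform on the unit square. Let $1<a<b$, $c_a=(8\sum_{j\ge1}j^{-a})^{-1}$, and let $\mathcal J$ be a set of positive integers. Give $X$ the conditional density

$$f(x\mid w,z)=1+c_a\sum_{j\ge1,\,j\notin\mathcal J}j^{-a}\psi_j(x)\psi_j(w)+c_a\sum_{j\in\mathcal J}\psi_j(x)\left[j^{-a}\psi_j(z)+j^{-b}\psi_j(w)\right]. \tag{4.3}$$

This density is continuous and lies between $1/2$ and $3/2$. If $\mathcal J$ contains all positive integers, (4.3) is an equal mixture of two densities of the form used in Horowitz's (2014) first Monte Carlo design. In one component $X$ follows $Z$. In the other it follows $W$, but less closely.

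For $s,t>1/2$, define the additive class

$$\mathcal A(s,t)=\Big\{\sum_{j\ge1}[u_j\psi_j(x)+v_j\psi_j(z)]:\ \sum_{j\ge1}(j^{2s}u_j^2+j^{2t}v_j^2)\le1\Big\}.$$

Put $e(s,t)=\max(s,t-a)$.

**Theorem 4.2:** In design (4.3), $A$ is one-to-one and (4.1) holds with $\tau_J=(1+J)^b$.

(i) Let $\mathcal J=\{1,2,\ldots\}$, and take any fixed finite list of classes $\mathcal A(s,t)$. For $\lambda=(s,t)$ and $\mu=(s',t')$, put $e=e(s,t)$ and $\underline e=e(s\wedge s',t\wedge t')$. Then

$$\varepsilon_\lambda\asymp n^{-t/(2t+1)}+n^{-s/(2s+2a+1)}+n^{-e/(2e+2b+1)},\qquad \varepsilon_{\lambda\mu}\asymp\varepsilon_\lambda+\varepsilon_\mu+\delta^{\underline e/(\underline e+b)}.$$

Assumption 5 holds for large $n$ if $\mathcal B$ consists of the spans of $\{\psi_j(w),\psi_j(z):1\le j\le J\}$ that Assumption 4 allows.

(ii) Let $\mathcal J=\{4,16,64,\ldots\}$, $a=2$, $b>3$, and $\bar s=2+b/2$. On each of $\mathcal G(1,\bar s)$ and $\mathcal G(\bar s,1)$, some estimator has root-mean-square error $O(n^{-1/8})$. If $\eta>1/(2b+2)$, no estimator has root-mean-square error $O(n^{-\eta})$ on both, even with knowledge of the design. ■

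Part (i) and Theorem 3.3 give all attainable rates for the additive model. For example, let $a=2$ and $b=9$. The minimax rates on $\mathcal A(1,6)$ and $\mathcal A(4,1)$ are $n^{-1/7}$ and $n^{-4/27}$. The best rate that holds on both is $(n^{-1}\log n)^{1/20}$. The fast rate can be kept on either class, but not on both.

The reason is that an oscillation in $x$ produces nearly the same reduced form as a smaller oscillation in $z$. Smoothness in either variable resolves this ambiguity. If it is not known which variable is smooth, only the weaker variation in $W$ can resolve it.

## 5. CONCLUSIONS

Under Assumptions 1-5, the risks attainable in model (1.1) are described by the pairwise inequalities (3.2), and they can be attained without knowledge of the operator. Adaptation to one smoothness index costs a constant factor. Adaptation to two can cost a power of $n$, even in a stable and mildly ill-posed design.

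Without Assumption 5, the upper and lower bounds remain valid but need not agree. The constant-factor characterization concerns the $1-1/n$ quantile of the error. For mean-square error, the general bounds can differ by a factor of order $\log n$. The method uses a known bound $C_0$ and conservative thresholds, and its numerical performance has not been examined here.

## APPENDIX

Lemmas 1-3 are used to prove Theorem 3.1. Lemma 4 supplies the lower bounds. The remaining results are then proved in order.

**Lemma 1:** There is a constant $c_1$ such that, with probability at least $1-1/(2n)$,

$$\|(\hat A_B^{(j)}-A_B)d\|^2\le c_1\delta^2(1+K_B\|d\|^2) \tag{A.1}$$

for all $j$, $B$, $\lambda$, $\mu$, and $d\in\mathcal G_\lambda+\mathcal G_\mu$.

*Proof:* We use Theorem 7.3.1 of Tropp (2015). Let $\zeta_i$ be independent, centered random matrices with $\|\zeta_i\|\le M$. Let $V_1\succeq\sum E\zeta_i\zeta_i^*$, $V_2\succeq\sum E\zeta_i^*\zeta_i$, and $v=\max(\|V_1\|,\|V_2\|)$. For $x\ge v^{1/2}+M/3$,

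$$P\Big(\Big\|\sum\zeta_i\Big\|\ge x\Big)\le\frac{4(\operatorname{tr}V_1+\operatorname{tr}V_2)}{v}\exp\Big(-\frac{x^2/2}{v+Mx/3}\Big).$$

The bound extends to operators from $\ell_2$ to $B$ by keeping finitely many coordinates and passing to the limit.

Fix the indices, and write $K=K_B$. Let $\phi=(\phi_\lambda,\phi_\mu)$, let $G$ be the corresponding operator, and put $D=(I+KG^*G)^{-1/2}$. Every $d$ in the set equals $G\theta$ with $\|\theta\|^2\le2$. Moreover,

$$d(v)=\langle D\phi(v),D^{-1}\theta\rangle,\qquad \|D^{-1}\theta\|^2\le2+K\|d\|^2.$$

Let $\xi_i=\chi_B(S_i)\otimes D\phi(V_i)$. Then

$$(\hat A_B^{(j)}-A_B)d=m^{-1}\sum_i(\xi_i-E\xi_i)D^{-1}\theta.$$

We have $\|\xi_i\|\le C_0(2K)^{1/2}$. By Assumption 1,

$$E\xi_i\xi_i^*\preceq2C_0^3I_B,\qquad E\xi_i^*\xi_i\preceq C_0K\,DG^*GD\preceq C_0I,\qquad \operatorname{tr}E\xi_i^*\xi_i\le2C_0^2K.$$

Apply the inequality to $\zeta_i=\xi_i-E\xi_i$ with $V_1=2C_0^3mI_B$, $V_2=mE\xi_i^*\xi_i$, and $x=Cm\delta$. The factor before the exponential is at most $8K\le8n$. Because $K\delta^2\le1$, the exponential is at most $n^{-7}$ if $C$ is large. A union bound over at most $3n^3$ choices of indices completes the proof. Q.E.D.

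**Lemma 2:** There is a constant $c_2$ such that, for each nonrandom $B\in\mathcal B$ and weight $\Theta$ on $B$,

$$P\left[\|\hat u_B^{(j)}(g)\|_\Theta^2>c_2(n^{-1}\operatorname{tr}\Theta+\delta^2\|\Theta\|)\right]\le n^{-5}.$$

*Proof:* For independent, centered random vectors $\zeta_i$, Theorem 4 of Adamczak (2008) gives

$$P\Big(\Big\|\sum\zeta_i\Big\|\ge2E\Big\|\sum\zeta_i\Big\|+x\Big)\le e^{-x^2/(4\sigma^2)}+3e^{-x/(CM)}.$$

Here $\sigma^2=\|\sum E\zeta_i\otimes\zeta_i\|$, and $M$ is the exponential Orlicz norm of $\max_i\|\zeta_i\|$.

Take $\zeta_i=U_i\Theta^{1/2}\chi_B(S_i)$. Assumptions 1 and 2 give

$$E\Big\|\sum\zeta_i\Big\|\le C(n\operatorname{tr}\Theta)^{1/2},\qquad \sigma^2\le Cn\|\Theta\|,\qquad M\le C(K_B\|\Theta\|)^{1/2}\log n.$$

Let $x$ be a large multiple of $(n\|\Theta\|\log n)^{1/2}$, and use $K_B\le n/(\log n)^3$. Q.E.D.

**Lemma 3:** Let (A.1) hold. Let $F$ and $F'$ be any two of $A_B,\hat A_B^{(1)},\hat A_B^{(2)}$. If $\delta^2K_B\|\Theta\|\le4\kappa$, then $T_\lambda(F',4\Theta)\le c_3T_\lambda(F,\Theta)$.

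*Proof:* For $h\in\mathcal G_\lambda$,

$$\|h\|^2\le\Delta(\mathcal G_\lambda,F,\Theta)+2\|F'h\|_\Theta^2+8c_1\delta^2\|\Theta\|(1+K_B\|h\|^2).$$

The coefficient of $\|h\|^2$ on the right is at most $32c_1\kappa=1/2$. Therefore,

$$\Delta(\mathcal G_\lambda,F',4\Theta)\le2\Delta(\mathcal G_\lambda,F,\Theta)+16c_1\delta^2\|\Theta\|.$$

Now add the other two terms of (2.1). Q.E.D.

**Proof of Theorem 3.1:** Apply Lemma 2 to subsample 2 with the weights $\hat\Theta_\lambda$, conditionally on subsample 1. Apply it to subsample 3 with the weights $q_{\lambda\mu B}\otimes q_{\lambda\mu B}$, conditionally on the other two subsamples. With probability at least $1-1/n$, (A.1) holds, $g$ is acceptable, and

$$\|\hat u^{(2)}_{\hat B_\lambda}(g)\|^2_{\hat\Theta_\lambda}\le c_2\hat r_\lambda^2\quad\text{for all }\lambda.$$

We work on this event.

If $(B,\Theta)$ solves (2.2), then $(B,4\Theta)$ is feasible in Step 1. Lemma 3 gives $\hat r_\lambda^2\le c_3r_\lambda^2$. Applied to $(\hat B_\lambda,\hat\Theta_\lambda)$, it gives $\varepsilon_\lambda^2\le c_3\hat r_\lambda^2$. This proves (i).

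Now let $g\in\mathcal G_\lambda$ and $d=\bar g_\lambda-g$. Write $\hat A^{(2)}$ for the operator on $\hat B_\lambda$. Because $\bar g_\lambda$ minimizes the criterion of Step 2,

$$\|\hat A^{(2)}d\|_{\hat\Theta_\lambda}^2\le4c_2\hat r_\lambda^2.$$

Since $d/2\in\mathcal G_\lambda$, Lemma 3 yields

$$\|d/2\|^2\le\Delta(\mathcal G_\lambda,\hat A^{(2)},4\hat\Theta_\lambda)+\|\hat A^{(2)}d\|^2_{\hat\Theta_\lambda}\le(c_3+4c_2)\hat r_\lambda^2.$$

Thus $g\in\mathcal C_\lambda$, and $\lambda$ survives.

Let $\mu$ survive, and redefine $d=g-\hat g_\mu\in\mathcal C_\lambda-\mathcal C_\mu$. There is nothing to prove unless $\|d\|\ge4c_4(\hat r_\lambda+\hat r_\mu)$. Let $(B,\nu)$ solve (2.3). Write $q=q_{\lambda\mu B}=\hat A_B^{(1)}d_0$ with $d_0\in\mathcal C_\lambda-\mathcal C_\mu$. Then

$$\|d-d_0\|\le2c_4(\hat r_\lambda+\hat r_\mu)\le\|d\|/2,$$

so $\|d\|\le2\|d_0\|$.

The vector $q$ has the smallest norm in a compact convex set that contains $\hat A_B^{(1)}d$. Hence $\langle q,\hat A_B^{(1)}d\rangle\ge\|q\|^2$. Both $g$ and $\hat g_\mu$ are acceptable, so $|\langle q,\hat A_B^{(3)}d\rangle|\le C\delta\|q\|$. Subtracting and using (A.1),

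$$\|q\|\le C\delta+2\delta(c_1K_B)^{1/2}\|d\|.$$

Another application of (A.1) gives

$$\|A_Bd_0\|\le C\delta+5\delta(c_1K_B)^{1/2}\|d_0\|.$$

By (2.3),

$$\|d_0\|\le\omega_{\lambda\mu}+\nu^{1/2}\|A_Bd_0\|\le C\omega_{\lambda\mu}+5(c_1\kappa)^{1/2}\|d_0\|.$$

The last coefficient equals $5/8$. Therefore $\|d\|\le C\omega_{\lambda\mu}$, which proves (ii).

In the nested case, the selected $\mu$ has $\mathcal G_\mu\subset\mathcal G_\lambda$. Then $\hat r_\mu\le\hat r_\lambda$ and, by (2.4), $\omega_{\lambda\mu}\le2r_\lambda$. Q.E.D.

The lower bounds use a reduction to indirect regression, as in Chen and Reiss (2011). Keep the design fixed, and let

$$Y=E[g(V)\mid S]+N, \tag{A.2}$$

where $N$ is standard normal and independent of $(V,S)$. Then $|U|\le2C_0+|N|$, and Assumption 2 holds. Also,

$$E\{E[h(V)\mid S]^2\}=\int(Ah)^2/f_S\le C_0\|Ah\|^2.$$

**Lemma 4:** Let $\theta_1,\ldots,\theta_k$ be orthogonal with $\sum\|\theta_i\|^2\le1$. Put $h_i=G_\lambda\theta_i$, and suppose that the Gram matrix of the $Ah_i$ has norm at most $2/n$. Then $\varepsilon_\lambda^2$ and the minimax mean-square error on $\mathcal G_\lambda$ are both at least $c\sum\|h_i\|^2$.

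*Proof:* The function $g_\eta=\sum\eta_ih_i$ belongs to $\mathcal G_\lambda$ for every $\eta\in[-1,1]^k$. Averaging over $\eta\in\{\pm2^{-1/2}\}^k$ gives

$$\Delta(\mathcal G_\lambda,A,\Theta)\ge\tfrac12\sum\|h_i\|^2-n^{-1}\operatorname{tr}\Theta.$$

This proves the first claim.

In (A.2), the information matrix $\mathcal I$ for $\eta$ is at most $2C_0I$. The prior density $\prod\cos^2(\pi\eta_i/2)$ has information $\pi^2I$. By the van Trees inequality (Gill and Levit 1995), the Bayes mean-square error for $x'\eta$ is at least

$$\frac{\|x\|^4}{x'(\mathcal I+\pi^2I)x}\ge\frac{\|x\|^2}{2C_0+\pi^2}.$$

Take $x_i=\langle h_i,\varphi\rangle$, and sum over $\varphi$ in an orthonormal basis of $L_2$. Q.E.D.

**Proof of Theorem 3.2:** Write $R_\lambda=R_\lambda(\tilde g)$.

*The modulus.* Take $g\in\mathcal G_\lambda$ and $g'\in\mathcal G_\mu$ with $\|A(g-g')\|\le\delta$, and multiply both by $(2C_0)^{-1/2}$. The Kullback-Leibler divergence $KL$ between the resulting samples from (A.2) is at most $(\log n)/4$. The two error probabilities of any test sum to at least $e^{-KL}/2$ (Tsybakov 2009, Lemma 2.6), which exceeds $2/n$.

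If $R_\lambda+R_\mu<(2C_0)^{-1/2}\|g-g'\|$, then $\tilde g$ would provide a test whose errors sum to at most $2/n$. Therefore,

$$R_\lambda+R_\mu\ge c\,\Omega_{\lambda\mu}. \tag{A.3}$$

Multiplying the two functions by a further factor $(\log n)^{-1/2}$ makes $KL\le1/4$. Hence the maximal mean-square error on the union is at least $c\,\Omega_{\lambda\mu}^2/\log n$.

*Duality.* Write $G=G_\lambda$. Let $\mathcal P$ be the set of positive semidefinite operators on $\ell_2$ with trace at most one. Then

$$T_\lambda(A,\Theta)=\max_{P\in\mathcal P}\left\{\operatorname{tr}(GPG^*)+\left[n^{-1}\operatorname{tr}\Theta+\delta^2\|\Theta\|-\operatorname{tr}(\Theta AGPG^*A^*)\right]\right\}.$$

The set $\mathcal P$ is convex and weak-* compact. The expression in braces is convex in $\Theta$. It is affine and weak-* continuous in $P$ because $G$ is Hilbert-Schmidt. By Fan's (1953) minimax theorem, the infimum over $\Theta$ and the maximum over $P$ may be interchanged.

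Let $P$ attain the resulting maximum. The term in square brackets is positively homogeneous in $\Theta$, so it must be nonnegative. Thus $\varepsilon_\lambda^2=\operatorname{tr}(GPG^*)$. Let $\sigma_i$ be the eigenvalues of $AGPG^*A^*$. Taking $\Theta$ to be the spectral projection for the eigenvalues above $1/n$ gives

$$\sum_i(\sigma_i-1/n)_+\le\delta^2.$$

*Splitting $P$.* The operator $P^{1/2}G^*A^*AGP^{1/2}$ has the same nonzero eigenvalues. Let $H$ be its spectral projection for those above $2/n$. Put $P_2=P^{1/2}HP^{1/2}$ and $P_1=P-P_2$. Both belong to $\mathcal P$, and

$$\|AGP_1G^*A^*\|\le2/n,\qquad \operatorname{tr}(AGP_2G^*A^*)\le2\delta^2.$$

By scaling, $\|G\theta\|^2\le\Omega_{\lambda\lambda}^2(\|\theta\|^2+\delta^{-2}\|AG\theta\|^2)$ for every $\theta$. Hence $\operatorname{tr}(GP_2G^*)\le3\Omega_{\lambda\lambda}^2$.

Write $P_1=\sum\theta_i\otimes\theta_i$ with orthogonal $\theta_i$, and apply Lemma 4 to the partial sums. If $M_\lambda$ is the minimax mean-square error on $\mathcal G_\lambda$, we obtain

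$$\varepsilon_\lambda^2\le CM_\lambda+3\Omega_{\lambda\lambda}^2. \tag{A.4}$$

Together with the first step, this proves the claim about mean-square error.

Let $D_\lambda\le2C_0$ be the diameter of $\mathcal G_\lambda$. Projecting $\tilde g$ onto $\mathcal G_\lambda$ shows that $M_\lambda\le R_\lambda^2+D_\lambda^2/n$. Since $\|A\|\le C_0$, multiplying a longest element of $2\mathcal G_\lambda$ by $\delta/(2C_0^2)$ shows that $\Omega_{\lambda\lambda}\ge c\delta D_\lambda>0$. Now (A.3) and (A.4) give $\varepsilon_\lambda\le CR_\lambda$. Q.E.D.

**Proof of Theorem 3.3:** We first show that

$$\omega_{\lambda\mu}\le C\varepsilon_{\lambda\mu},\qquad r_\lambda\le C\varepsilon_\lambda. \tag{A.5}$$

Let $B$ and $Q$ be as in Assumption 5. For $d\in\mathcal G_\lambda+\mathcal G_\mu$, scaling gives $\|Qd\|\le\Omega_{\lambda\mu}(1+\|AQd\|/\delta)$. Therefore,

$$\|d\|\le3C_0\varepsilon_{\lambda\mu}+C_0(\varepsilon_{\lambda\mu}/\delta)\|A_Bd\|.$$

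The value $\nu=2C_0^2\varepsilon_{\lambda\mu}^2/\delta^2$ is feasible in (2.3) and proves the first inequality.

For the second, take $\mu=\lambda$ and $G=G_\lambda$. By homogeneity,

$$\|AQG\theta\|^2\le2C_0^2(\|A_BG\theta\|^2+\delta^2\|\theta\|^2).$$

The linear map $(A_BG\theta,\delta\theta)\mapsto AQG\theta$ thus has norm at most $\sqrt2C_0$. Extend it to $B\oplus\ell_2$ without increasing its norm. This gives

$$AQG=N_1A_BG+\delta N_2,\qquad \|N_1\|,\|N_2\|\le\sqrt2C_0.$$

Choose $\Theta$ with $T_\lambda(A,\Theta)\le2\varepsilon_\lambda^2$, and put $\Theta'=4N_1^*\Theta N_1$. For $h\in\mathcal G_\lambda$ we have $Qh\in\mathcal G_\lambda$, so by (2.4)

$$\|h\|^2\le2\|h-Qh\|^2+2\Delta(\mathcal G_\lambda,A,\Theta)+2\|AQh\|_\Theta^2\le C\varepsilon_\lambda^2+\|A_Bh\|_{\Theta'}^2.$$

The trace and norm of $\Theta'$ are at most $8C_0^2$ times those of $\Theta$. In particular, $\delta^2K_B\|\Theta'\|\le16C_0^2K_B\varepsilon_\lambda^2\le\kappa$. This proves (A.5).

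By Theorem 3.1 and (A.5), if $g\in\mathcal G_\lambda$, then with probability at least $1-1/n$ the selected $\mu$ is ranked no later than $\lambda$ and

$$\|\hat g-g\|\le C\varepsilon_{\lambda\mu}.$$

Under the ranking in (i), $\varepsilon_{\lambda\mu}\le\rho_\lambda$. By Theorem 3.2, a constant multiple of the risks of any estimator satisfies (3.2). This proves (i). Part (ii) follows by taking $\Lambda=\{\lambda\}$.

Under the default ranking, $c\varepsilon_\mu\le\hat r_\mu\le\hat r_\lambda\le C\varepsilon_\lambda$. Hence $\varepsilon_{\lambda\mu}\le C\Gamma\varepsilon_\lambda$. The lower bound in (iii) is Theorem 3.2 for a pair that attains $\Gamma$. The bound for nested classes follows from (2.4). Q.E.D.

**Proof of Proposition 1:** The restriction on the exponents implies $\beta>0.8$. Take $k=n^{1/(2\beta+1)}$, the corresponding $B$, and $\eta=k^{-\beta}=(k/n)^{1/2}$. Since $x^{2\gamma}\le\eta^{2\gamma}+\eta^{2\gamma-2}x^2$ for $x\ge0$, conditions (a) and (b) give

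$$\|d\|^2\lesssim\eta^{2\gamma}+\eta^{2\gamma-2}\|A_Bd\|^2.$$

A weight proportional to $\eta^{2\gamma-2}I_B$ yields $\varepsilon_\lambda\lesssim\eta^\gamma$. Also $\Omega_{\lambda\mu}\lesssim\delta^\gamma\lesssim\eta^\gamma$. Therefore,

$$\varepsilon_{\lambda\mu}^2\lesssim n^{-2\beta\gamma/(2\beta+1)}\le n^{-1/(2\beta)}.$$

Now use (b) with $k=(C_1/\delta)^{1/\beta}$, which is below $n^{2/3}$ for large $n$. For this $B$, $\|Ad\|\le\|A_Bd\|+\delta$ and $K_B\varepsilon_{\lambda\mu}^2\lesssim(\log n)^{-1/(2\beta)}\to0$. Q.E.D.

**Proof of Theorem 4.1:** Rounding down enlarges $\mathcal G(s,t)$ and changes $\rho(s,t)$ by a bounded factor. It therefore suffices to consider $\lambda\in\Lambda$. Write $\rho_\lambda=\rho(s,t)$. We show that

$$\rho_\lambda\lesssim\varepsilon_\lambda\le r_\lambda\lesssim\rho_\lambda,\qquad \omega_{\lambda\mu}\lesssim\max(\rho_\lambda,\rho_\mu). \tag{A.6}$$

All upper bounds use (4.1) and the weight $\nu I$ on $B_{JL}$, where $\nu=2C_0^2\tau_J^2$.

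Consider the polynomial case. Choose $J\asymp\rho_\lambda^{-1/s}$ and $L\asymp\rho_\lambda^{-1/t}$, so that $J^{2a+1}L/n\asymp\rho_\lambda^2$. Every term of (2.1) is $O(\rho_\lambda^2)$, and $\delta^2K_B\nu\lesssim\rho_\lambda^2\log n\to0$. Thus $r_\lambda\lesssim\rho_\lambda$.

For the lower bound, apply Lemma 4 to a small multiple of the functions

$$\rho_\lambda(JL)^{-1/2}\psi_j(x)\psi_l(z),\qquad J<j\le2J,\quad 0\le l<L.$$

Condition (4.2) gives the required bound on the Gram matrix.

For a pair $\lambda=(s,t)$ and $\mu=(s',t')$, put $\rho=\max(\rho_\lambda,\rho_\mu)$. Choose $J\asymp\rho^{-1/(s\wedge s')}$ and $L\asymp\rho^{-1/(t\wedge t')}$. The approximation error on $\mathcal G_\lambda+\mathcal G_\mu$ is $O(\rho)$. Up to a constant, this $J$ is no larger than the one chosen above for the class with the smaller first index. Hence $J^{2a+1}/n\lesssim\rho^2$. It follows that $\delta^2\nu=o(\rho^2)$ and

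$$K_B\nu/n\lesssim\rho^{2-1/(t\wedge t')}.$$

The right side is a negative power of $n$ because $t\wedge t'>1/2$. So $(B_{JL},\nu)$ is feasible, and $\omega_{\lambda\mu}\lesssim\rho$.

In the exponential case, choose $J\asymp\log n$ with $\tau_J^2\le n^{1/4}$, and $L\asymp n^{1/4}$. These values give both upper bounds in (A.6). For the lower bound, apply Lemma 4 to a small multiple of $j^{-s}\psi_j(x)$, where $j=\lceil a^{-1}\log n\rceil$.

On the event of Theorem 3.1, the selected $\mu$ has $\rho_\mu\lesssim\hat r_\mu\le\hat r_\lambda\lesssim\rho_\lambda$. Thus $\|\hat g-g\|\lesssim\rho_\lambda$. The complementary event contributes $O(1/n)$ to the mean-square error. The applications of Lemma 4 also prove optimality of the rate. Q.E.D.

**Proof of Theorem 4.2:** Write $h=\sum_{j\ge0}\psi_j(x)h_j(z)$. Let $\sigma_j=j^{-b}$ for $j\in\mathcal J$ and $\sigma_j=j^{-a}$ otherwise. Then

$$Ah=y(z)+c_a\sum_{j\ge1}\sigma_j\psi_j(w)h_j(z),\qquad y=h_0+c_a\sum_{j\in\mathcal J}j^{-a}\psi_jh_j. \tag{A.7}$$

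This shows that $A$ is one-to-one. By the Cauchy-Schwarz inequality,

$$\|y-h_0\|^2\lesssim\sum_{j\ge1}\|h_j\|^2. \tag{A.8}$$

Let $B_{JL}$ be the span of $\psi_j(w)\psi_l(z)$ with $j\le J$ and $l\le L$. By (A.7), the coefficients $h_{jl}$ with $1\le j\le J$ and $l\le L$ have total norm at most $c_a^{-1}J^b\|A_Bh\|$. Inequality (A.8) then controls those with $j=0$. This proves (4.1).

*Part (i).* For additive $h$, the coefficients of $Ah$ on $\psi_j(z)$ and $\psi_j(w)$ are

$$y_j=v_j+c_aj^{-a}u_j,\qquad y_j'=c_aj^{-b}u_j.$$

For $h\in\mathcal A(s,t)$ and positive integers $J_1,J_2,J_3$, we claim that

$$\|h\|^2\lesssim\sum_{j\le J_1}y_j^2+J_2^{2a}\sum_{j\le J_2}y_j^2+J_3^{2b}\sum_{j\le J_3}y_j'^2+J_1^{-2t}+J_2^{-2s}+J_3^{-2e}. \tag{A.9}$$

For $j\le J_3$, recover $u_j$ from $y_j'$. If $e=s$, the remaining $u_j^2$ sum to at most $J_3^{-2e}$. If $e=t-a$, use $u_j^2\lesssim j^{2a}(y_j^2+v_j^2)$ for $J_3<j\le J_2$, together with

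$$\sum_{j>J_3}j^{2a}v_j^2\le J_3^{-2e},\qquad \sum_{j>J_2}u_j^2\le J_2^{-2s}.$$

Finally, use $v_j^2\lesssim y_j^2+u_j^2$ for $j\le J_1$ and $\sum_{j>J_1}v_j^2\le J_1^{-2t}$. This proves (A.9).

Associate with $J_1,J_2,J_3$ the pairs $(p,\alpha)=(t,0),(s,a),(e,b)$, respectively. Choose $J_i\asymp n^{1/(2p+2\alpha+1)}$. The diagonal weight in (A.9) gives the stated upper bound on $\varepsilon_\lambda$.

For the lower bound, consider the respective families

$$\psi_j(z),\qquad \psi_j(x),\qquad d_j=\psi_j(x)-c_aj^{-a}\psi_j(z),$$

with $J_i<j\le2J_i$. Within each family, the functions are orthogonal in the inner product of the ellipsoid and have norms $O(J_i^p)$ there. Their images under $A$ are orthogonal and have norms $O(J_i^{-\alpha})$. Multiply them by a small multiple of $J_i^{-p-1/2}$. Lemma 4 gives $\varepsilon_\lambda\gtrsim J_i^{-p}$.

A small multiple of $j^{-\underline e}d_j$ belongs to $\mathcal G_\lambda+\mathcal G_\mu$: assign its first term to the class with the smaller $s$ and its second term to the class with the smaller $t$. Since $\|Ad_j\|=c_aj^{-b}$, taking $j\asymp\delta^{-1/(\underline e+b)}$ gives

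$$\Omega_{\lambda\mu}\gtrsim\delta^{\underline e/(\underline e+b)}.$$

Conversely, put $\underline s=s\wedge s'$. The sum of the classes is contained in $2\mathcal A(\underline s,t\wedge t')$. Apply (A.9) to this class, let $J_1\to\infty$, and optimize over $J_2$ and $J_3$. The result is

$$\Omega_{\lambda\mu}\lesssim\delta^{\underline s/(\underline s+a)}+\delta^{\underline e/(\underline e+b)}.$$

The first term is $O(n^{-\underline s/(2\underline s+2a+1)})=O(\varepsilon_\lambda+\varepsilon_\mu)$. This proves the formula for $\varepsilon_{\lambda\mu}$.

To verify Assumption 5, let $p_0=\min(s,t,s',t')>1/2$. Let $Q$ truncate both components at $J=\lceil(2/\varepsilon_{\lambda\mu})^{1/p_0}\rceil$, and let $B$ be the additive space of length $J$. Then $\|d-Qd\|\le\varepsilon_{\lambda\mu}$, $AQd=A_Bd$, and $K_B\varepsilon_{\lambda\mu}^2\to0$. Also $K_B\lesssim n^{1/(2p_0)}$, so $B\in\mathcal B$ for large $n$.

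*Part (ii).* Let $B=B_{J,2J}$. We show that on each of the two classes

$$\|h\|^2\lesssim J^4\|A_Bh\|^2+J^{-2}. \tag{A.10}$$

In both classes, the coefficients with $j>J$ or $l>J$ contribute at most $J^{-2}$. By (A.7), the other coefficients with $j\ge1$ and $\sigma_j\ge J^{-2}$ contribute $O(J^4\|A_Bh\|^2)$. By (A.8), $h_0$ is controlled once all the other $h_j$ are. It remains to treat $j\in\mathcal J$ with $J^{2/b}<j\le J$.

In $\mathcal G(\bar s,1)$, these terms contribute at most $J^{-4\bar s/b}\le J^{-2}$.

In $\mathcal G(1,\bar s)$, fix such a $j$. Write every $h_i$ as $h_i^-+h_i^+$, where $h_i^-$ contains the frequencies $l\le j/4$. Then

$$\sum_i\|h_i^+\|^2\le(4/j)^{2\bar s}.$$

Let $H_j$ project onto the frequencies in $(j/2,2j]$. Every $i\in\mathcal J$ other than $j$ satisfies $i\le j/4$ or $i\ge4j$. Hence $H_j$ annihilates $\psi_ih_i^-$ for these $i$, and it annihilates $h_0^-$. It leaves $\psi_jh_j^-$ unchanged. Moreover, $\|\psi_jh_j^-\|=\|h_j^-\|$, because $\psi_j^2=1+\cos(2\pi jz)$ and $(h_j^-)^2$ has no frequency above $j/2$. It follows from (A.7) and (A.8) that

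$$\|h_j\|\lesssim j^2\|H_jy\|+j^{2-\bar s}.$$

The frequency ranges of the $H_j$ are disjoint and lie in $[0,2J]$. Squaring and summing gives the bound $O(J^4\|A_Bh\|^2+J^{-4(\bar s-2)/b})$. Since $\bar s-2=b/2$, this proves (A.10).

Take $J\asymp n^{1/8}$ and a weight proportional to $J^4I_B$. Its trace is $O(J^6)$, and $\delta^2K_BJ^4\to0$. Therefore $r_\lambda\lesssim n^{-1/8}$ for each class. Theorem 3.1, applied to one class at a time, gives the upper bound.

Finally, let $j$ be the smallest element of $\mathcal J$ with $j^{b+1}\ge1/\delta$. The function $(2j)^{-1}d_j$ belongs to $\mathcal G(1,\bar s)+\mathcal G(\bar s,1)$, and its image under $A$ has norm at most $\delta$. Hence $\Omega_{\lambda\mu}\gtrsim\delta^{1/(b+1)}$. By Theorem 3.2, the maximal root-mean-square error on the union is at least a multiple of $\delta^{1/(b+1)}(\log n)^{-1/2}$. This is not $O(n^{-\eta})$ if $\eta>1/(2b+2)$. Q.E.D.

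## REFERENCES

Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains, *Electronic Journal of Probability*, 13, 1000-1034.

Blundell, R., X. Chen, and D. Kristensen (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves, *Econometrica*, 75, 1613-1669.

Cai, T.T. and M.G. Low (2005). On adaptive estimation of linear functionals, *Annals of Statistics*, 33, 2311-2343.

Chao, J.C. and N.R. Swanson (2005). Consistent estimation with a large number of weak instruments, *Econometrica*, 73, 1673-1692.

Chen, X. and T.M. Christensen (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression, *Quantitative Economics*, 9, 39-84.

Chen, X., T. Christensen, and S. Kankanala (2025). Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities, *Review of Economic Studies*, 92, 162-196.

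Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics, *Econometric Theory*, 27, 497-521.

Fan, K. (1953). Minimax theorems, *Proceedings of the National Academy of Sciences*, 39, 42-47.

Gill, R.D. and B.Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound, *Bernoulli*, 1, 59-79.

Hall, P. and J.L. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables, *Annals of Statistics*, 33, 2904-2929.

Horowitz, J.L. (2014). Adaptive nonparametric instrumental variables estimation: empirical choice of the regularization parameter, *Journal of Econometrics*, 180, 158-173. Assumption numbers refer to cemmap working paper CWP30/13.

Johannes, J. and M. Schwarz (2010). Partially adaptive nonparametric instrumental regression, arXiv:1003.3128.

Juditsky, A. and A. Nemirovski (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss, *Annals of Statistics*, 46, 1603-1629.

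Juditsky, A. and A. Nemirovski (2020). On polyhedral estimation of signals via indirect observations, *Electronic Journal of Statistics*, 14, 458-502.

Juditsky, A. and A. Nemirovski (2022). Aggregating estimates by convex optimization, *Mathematical Statistics and Learning*, 5, 55-116.

Kerkyacharian, G., O. Lepski, and D. Picard (2001). Nonlinear estimation in anisotropic multi-index denoising, *Probability Theory and Related Fields*, 121, 137-170.

Loubes, J.-M. and C. Marteau (2009). Oracle inequality for instrumental variable regression, arXiv:0901.4321.

Pathak, R., M.J. Wainwright, and L. Xiao (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints, *Annals of Statistics*, 52, 2816-2850.

Shen, Z., Z. Chen, D. Meunier, I. Steinwart, A. Gretton, and Z. Li (2025). Nonparametric instrumental variable regression with observed covariates, arXiv:2511.19404.

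Tan, J. and V. Syrgkanis (2026). Adaptive estimation and inference in conditional moment models via the discrepancy principle, arXiv:2603.01337.

Tropp, J.A. (2015). An introduction to matrix concentration inequalities, *Foundations and Trends in Machine Learning*, 8, 1-230.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.
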